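# The Worst-Case Finite Population Correction in (2, D)-Smooth Banach Spaces Has Exponent 1/(1 + D²)

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean of a large dataset, such as its kernel mean embedding, is often approximated from a random subset. Schneider (2016) extended Serfling's inequality for this setting to $(2,D)$-smooth Banach spaces. When a fraction $\delta$ of the data is left out, his error bound is about $\sqrt\delta$ times the bound for sampling with replacement. We ask whether the errors themselves improve by this factor, and compare the root mean square errors of the two sample means on the same population. For fixed $D$, the largest possible ratio is of order $\delta^{1/(1+D^2)}$, so Serfling's factor fails in the worst case for every $D>1$. We determine this largest ratio up to absolute constants for all $D$ and all sample and population sizes. We also show that the ratio is never below $\sqrt\delta/(112D^2)$. The main tool is a geometric inequality: every $(2,D)$-smooth space has cotype $1+D^2$ with an absolute constant.

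## 1 INTRODUCTION

The kernel mean embedding (Smola et al., 2007) represents a dataset by the average of its feature vectors. For large datasets this average is replaced by an average over a random subset. Drawing the subset without replacement is more accurate than drawing independently, and the gain is known as the *finite population correction*.

In a Hilbert space the correction to the mean square error is the same for all data. Schneider (2016) obtained essentially the same correction in a concentration inequality for all 2-smooth Banach spaces. His result improves one worst-case bound to another. We determine how much of this improvement holds for the actual error on a given dataset.

### 1.1 Smooth Banach Spaces

All spaces in this work are real, and logarithms are natural.

**Definition 1** (Smoothness)**.** *Let $D\ge1$. A Banach space $\mathcal B$ is $(2,D)$-smooth if for all $x,y\in\mathcal B$*

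$$\|x+y\|^2+\|x-y\|^2\le 2\|x\|^2+2D^2\|y\|^2. \tag{1}$$

*It is 2-smooth if this holds for some finite $D$.*

Hilbert spaces are $(2,1)$-smooth. For $p\ge2$, the spaces $L^p$ and $\ell_p$ are $(2,\sqrt{p-1})$-smooth (Ball et al., 1994; Pinelis, 1994). The $L^p$ norms arise when a kernel mean is used as a function, for example as a density estimate. For a random vector $Y$ we write $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$.

### 1.2 The Finite Population Correction

A *population* is a list $z_1,\dots,z_N\in\mathcal B$, not all equal, with mean $\bar\mu$. Let $Z_1,\dots,Z_N$ be the list in uniformly random order, and let $Z_1',Z_2',\dots$ be independent uniform draws from it. Put

$$S_m=\sum_{i=1}^m(Z_i-\bar\mu),\qquad S'_m=\sum_{i=1}^m(Z'_i-\bar\mu),$$

$$g(m)=\|S_m\|_{L^2},\qquad G(m)=\|S'_m\|_{L^2}.$$

Throughout, the sample size satisfies $1\le n<N$. We write $f=n/N$ and $\delta=1-f$.

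**Definition 2** (Finite Population Correction)**.** *The correction of a population at sample size $n$ is*

$$\rho=g(n)/G(n).$$

Thus $\rho$ is the root mean square error of the sample mean without replacement, divided by that with replacement. In a Hilbert space, expanding the squares gives the classical formula

$$\rho=\sqrt{\frac{N-n}{N-1}}\approx\sqrt\delta . \tag{2}$$

If $\mathcal B$ is $(2,D)$-smooth and all $\|z_i\|\le d$, then Theorem 1 of Schneider (2016) gives

$$\Pr\big(\|S_n\|\ge n\epsilon\big)\le2\exp\left(-\frac{n\epsilon^2}{8D^2d^2\big(1-\frac{n-1}{N}\big)}\right). \tag{3}$$

Roughly, this bounds $\|S_n\|$ by $\sqrt\delta\cdot Dd\sqrt n$. The second factor is a worst-case estimate of $G(n)$ and can be far too large. The natural improvement would replace it by $G(n)$ itself, that is, it would show $\rho\le C_D\sqrt\delta$. We will see that this is false for every $D>1$.

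### 1.3 Contributions and Outline

Our main result identifies the factor which takes the place of $\sqrt\delta$. Set

$$q=1+D^2,\qquad r=\min\Big\{q,\ \max\big\{2,\log\tfrac1\delta\big\}\Big\},\qquad \psi_D(\delta)=\delta^{1/q}\,\frac{\log(1+r)}{r}.$$

**Theorem 1.** *Let $D\ge1$ and $1\le n<N$. Every population of size $N$ in a $(2,D)$-smooth space satisfies*

$$\rho\le 62\,\psi_D(\delta),$$

*and there is a population of size $N$ in a $(2,D)$-smooth space with*

$$\rho\ge\tfrac18\,\psi_D(\delta).$$

*Both statements also hold for the class of all Banach spaces, with $D=q=\infty$ and $\delta^{1/q}=1$.*

The smoothness constant is a multiplicative factor in the error bound from Eq. (3), but it determines the *exponent* of the worst-case correction. Without smoothness, the worst-case correction is of order $\log\log(1/\delta)/\log(1/\delta)$ as $\delta\to0$.

The second result is a lower bound for every population. Up to a constant depending on $D$, Serfling's factor is the most that sampling without replacement can gain.

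**Theorem 2.** *Let $1\le D<\infty$ and $1\le n<N$. Every population of size $N$ in a $(2,D)$-smooth space satisfies*

$$\rho\ge\frac{\sqrt\delta}{112\,D^2}.$$

Both theorems rest on the following inequality. Here and below, $\varepsilon_1,\varepsilon_2,\dots$ are independent uniform signs.

**Theorem 3.** *Let $\mathcal B$ be $(2,D)$-smooth with $1\le D<\infty$, and let $q=1+D^2$. For all $x_1,\dots,x_k\in\mathcal B$,*

$$\Big(\sum_{i=1}^k\|x_i\|^q\Big)^{1/q}\le 8^{1/q}\,\Big\|\sum_{i=1}^k\varepsilon_ix_i\Big\|_{L^2}.$$

A space satisfying such an inequality with some constant is said to have *cotype* $q$. The standard basis of $\ell_q$ shows that the exponent $1+D^2$ cannot be lowered.

The paper is organized as follows.

- Section 2 reviews earlier work and collects the facts we use.
- Section 3 proves Theorem 3.
- Section 4 proves Theorems 1 and 2. It also finds the exact worst case over all norms, and characterizes the spaces in which $\rho\le C\sqrt\delta$.
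- Sections 5 and 6 give consequences for kernel embeddings and tail bounds, and a numerical example.

## 2 THE INEQUALITIES OF HOEFFDING AND SERFLING

Hoeffding (1963, Theorem 4) proved that $\mathbb E\Phi(S_m)\le\mathbb E\Phi(S_m')$ for every continuous convex $\Phi$. This also holds for vectors (Gross and Nesme, 2010), so $\rho\le1$ in every space. Serfling (1974) introduced a finite population correction into Hoeffding's tail bound for real variables, and Bardenet and Maillard (2015) obtained Bernstein-type versions. Shekhar and Ramdas (2026) give confidence sets in $(2,D)$-smooth spaces which are tighter than those from Eq. (3) in common parameter ranges. They also prove lower bounds for real populations over a finite alphabet.

For general norms, or suprema of empirical processes, El-Yaniv and Pechyony (2009) and Polaczyk (2023) bound the deviation of $\|S_n\|$ above its own mean. Tolstikhin et al. (2014) bound its deviation above $\mathbb E\|S'_n\|$. Our question concerns the size of these leading terms. We know of no earlier sharp bound on their ratio in terms of the smoothness constant.

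The link between cotype and comparisons of random multipliers is classical (Maurey and Pisier, 1976; Ledoux and Talagrand, 1991). The closest predecessor of Theorem 3 is a consequence of the Maurey–Pisier theorem. That theorem says that an infinite-dimensional space contains almost isometric copies of all $\ell_p^k$, where $p$ is the infimum of its cotypes. Since $\ell_p^2$ satisfies Eq. (1) only if $p\le1+D^2$, it yields every cotype strictly larger than $1+D^2$. It gives neither the endpoint nor a uniform constant, and Theorem 1 needs both. König and Tzafriri (1981) give quantitative cotype estimates in terms of type constants.

We now collect the elementary facts used below. Since $S_N=0$, and by Hoeffding's comparison and Jensen's inequality,

$$g(m)=g(N-m),\qquad g(m)\le G(m)\le G(n)\quad\text{for } m\le n. \tag{4}$$

The sequence $S_m/(N-m)$, $0\le m<N$, is a martingale (Serfling, 1974; Schneider, 2016, Lemma 1). Hence

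$$g(t)\le\frac{N-t}{N-m}\,g(m)\qquad(0\le t\le m<N). \tag{5}$$

In particular, $g(t)\le2g(m)$ when $t\le m\le N/2$.

Finally, a finitely valued martingale $0=V_0,V_1,\dots,V_k$ in a $(2,D)$-smooth space satisfies (Pinelis, 1994)

$$\mathbb E\|V_k\|^2\le D^2\sum_{j=1}^k\mathbb E\|V_j-V_{j-1}\|^2. \tag{6}$$

Indeed, Eq. (1) makes $t\mapsto\|x+ty\|^2-D^2t^2\|y\|^2$ concave. So $\|x+y\|^2\le\|x\|^2+x^*(y)+D^2\|y\|^2$, where $x^*$ is a subgradient of $\|\cdot\|^2$ at $x$. Taking conditional expectations gives Eq. (6).

## 3 A COTYPE INEQUALITY FOR SMOOTH BANACH SPACES

The idea is to multiply the coefficients of a Rademacher sum by independent factors $1\pm t$. By smoothness, its mean square norm grows by a factor of at most $1+D^2t^2$. The squared $\ell_q$ norm of the coefficients grows at almost exactly this rate when no coefficient is dominant. We add a small term which makes the growth strictly faster, and then argue as in a maximum principle.

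*Proof of Theorem 3.* We may assume that all $x_i\neq0$. Put $u_i=x_i/\|x_i\|$ and

$$F(a)=\mathbb E\Big\|\sum_i\varepsilon_ia_iu_i\Big\|^2,\qquad a\in\mathbb R^k .$$

The function $F$ is continuous, homogeneous of degree 2, and invariant under sign changes of the coordinates. By Jensen's inequality, $F(a)\ge\max_ia_i^2$.

Let $\eta_1,\dots,\eta_k$ be further independent uniform signs, and let $a^{(t)}$ have coordinates $a_i(1+t\eta_i)$. Apply Eq. (1) with $x=\sum\varepsilon_ia_iu_i$ and $y=t\sum\varepsilon_i\eta_ia_iu_i$. Averaging over all signs gives

$$\mathbb E_\eta F(a^{(t)})\le\big(1+(q-1)t^2\big)F(a). \tag{7}$$

For nonzero $a\in[0,\infty)^k$ define

$$P(a)=\sum_ia_i^q,\qquad Q(a)=\sum_ia_i^{2q},\qquad H=P^{2/q}+\frac4q\,Q\,P^{2/q-2}.$$

The function $H$ is also homogeneous of degree 2. So $F/H$ attains a minimum $c>0$, at a point $a$ with $P(a)=1$. It suffices to prove $c\ge8^{-2/q}$. Indeed, $F\ge cH\ge cP^{2/q}$ on the orthant, and we can evaluate this at $(\|x_1\|,\dots,\|x_k\|)$.

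Fix the minimizer $a$. For $|t|<1$ we have $F(a^{(t)})\ge cH(a^{(t)})$, while $F(a)=cH(a)$. Eq. (7) therefore implies

$$\mathbb E_\eta H(a^{(t)})\le\big(1+(q-1)t^2\big)H(a). \tag{8}$$

Write $\nu_i=a_i^q$, so that $\sum\nu_i=1$, and put

$$\theta=\max_i\nu_i,\quad s=\sum_i\nu_i^2,\quad w=\sum_i\nu_i^3,\quad X=\sum_i\nu_i\eta_i,\quad Y=\sum_i\nu_i^2\eta_i .$$

Then $\mathbb EX^2=s\le\theta$ and $\mathbb EXY=w\le\theta s$. For any real $\beta$, Taylor expansion at $t=0$ gives

$$\begin{aligned}
P(a^{(t)})^{\beta/q}&=1+\beta Xt+\tfrac\beta2\big[q-1+(\beta-q)X^2\big]t^2+O(t^3),\\
Q(a^{(t)})&=s+2qYt+q(2q-1)s\,t^2+O(t^3).
\end{aligned}$$

We use $\beta=2$ and $\beta=2-2q$. Up to terms of order $t^3$,

$$\begin{aligned}
\mathbb E_\eta\, P^{2/q}(a^{(t)})&=1+\big[q-1-(q-2)s\big]t^2,\\
\mathbb E_\eta\, (QP^{2/q-2})(a^{(t)})&=s+\big[(q^2+q-1)s+(q-1)(3q-2)s^2-4q(q-1)w\big]t^2.
\end{aligned}$$

Since $H(a)=1+4s/q$, comparing the coefficients of $t^2$ in Eq. (8) yields

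$$\begin{aligned}
0&\ge-(q-2)s+\frac4q\big[q^2s+(q-1)(3q-2)s^2-4q(q-1)w\big]\\
&\ge s\,\big[3q+2-16(q-1)\theta\big].
\end{aligned}$$

Thus $\theta>3/16$, so the minimizer has a large coordinate. Moreover,

$$c=\frac{F(a)}{H(a)}\ge\frac{\theta^{2/q}}{1+4\theta/q}\ge\big(\theta e^{-2\theta}\big)^{2/q}.$$

The function $\theta e^{-2\theta}$ is log-concave, and it exceeds $1/8$ at both $\theta=3/16$ and $\theta=1$. Hence $c\ge8^{-2/q}$. □

## 4 BOUNDS FOR THE FINITE POPULATION CORRECTION

Let $K_i$ be the number of times index $i$ occurs among $n$ draws with replacement. The vector $K$ is multinomial, and

$$S'_n=\sum_{i=1}^NK_i(z_i-\bar\mu)=\sum_{i=1}^N(K_i-f)z_i.$$

### 4.1 Two Comparison Lemmas

The first lemma compares different sample sizes without replacement.

**Lemma 1.** *Let $\mathcal B$ be $(2,D)$-smooth, and let $k,m$ be positive integers with $km\le N/2$. Then*

$$g(m)\le3\,(8/k)^{1/q}\,g(km).$$

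*With $q=\infty$, this holds in every Banach space.*

*Proof.* For $q=\infty$ use Eq. (5). Otherwise, let $Y_j=S_{jm}-S_{(j-1)m}$ for $1\le j\le k$. These are elements of $L^2(\Omega;\mathcal B)$, where $\Omega$ is the set of orderings, and each has norm $g(m)$. Integrating Eq. (1) shows that this space is $(2,D)$-smooth. By Theorem 3,

$$k^{1/q}g(m)\le8^{1/q}\max_{\varepsilon\in\{\pm1\}^k}\Big\|\sum_j\varepsilon_jY_j\Big\|_{L^2(\Omega;\mathcal B)}.$$

Suppose that $l$ of the signs are positive. By exchangeability and Eq. (5), the norm on the right is at most

$$g(lm)+g\big((k-l)m\big)\le\frac{2N-km}{N-km}\,g(km)\le3g(km).\qquad\square$$

The second lemma compares the two sampling schemes in any norm. Its proof uses a conditioning argument familiar from exchangeable resampling (Arlot et al., 2010). For $1\le m<N$ and $w\in\mathbb R^N$ with $\sum_iw_i=0$, define

$$h_m(w)=\frac{N}{m(N-m)}\max_{|A|=m}\Big|\sum_{i\in A}w_i\Big|.$$

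**Lemma 2.** *In every Banach space, for $1\le m<N$,*

$$g(m)\,\big\|h_m(K-f\mathbf 1)\big\|_{L^2}\le G(n).$$

*Proof.* Put $W=K-f\mathbf 1$ and condition on the multiset of its coordinates. We can then realize $W$ by $W_{\pi(i)}=w_i$, with $w$ fixed and $\pi$ a uniform permutation.

Let $A_0$ attain the maximum in $h_m(w)$. Put $\tau=\sum_{i\in A_0}w_i$ and $A=\pi(A_0)$, so that $A$ is a uniform $m$-subset. Given $A$, the mean of $W_i$ is $\tau/m$ for $i\in A$ and $-\tau/(N-m)$ otherwise. Therefore

$$\mathbb E\Big[\sum_iW_i(z_i-\bar\mu)\,\Big|\,A\Big]=\frac{\tau N}{m(N-m)}\sum_{i\in A}(z_i-\bar\mu).$$

The sum on the left is $S_n'$. By Jensen's inequality, the mean of $\|S'_n\|^2$ given the multiset is at least $h_m(w)^2g(m)^2$. Now average over the multiset. □

### 4.2 The Upper Bound

*Proof of the upper bound in Theorem 1.* Let $m=N-n=\delta N$. Given an integer $b$ with $2\le b\le1/\delta$, put $k=\lfloor1/(b\delta)\rfloor$ and $M=km$. Then $k\ge1/(2b\delta)$ and $M\le N/b$. By Eq. (4) and Lemma 1,

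$$g(n)=g(m)\le3\,(16\,b\,\delta)^{1/q}\,g(M). \tag{9}$$

*Case $r<8$.* If $\delta\le1/2$, take $b=2$. Then $M\le n$, so $g(M)\le G(n)$ and

$$\rho\le3\sqrt{32}\,\delta^{1/q}\le17\,\delta^{1/q}.$$

If $\delta>1/2$, the same bound follows from $\rho\le1$. Since $\log(1+r)/r\ge(\log9)/8>17/62$, the claim holds.

*Case $r\ge8$.* Here $r\le q$ and $e^r\le1/\delta\le N$. We use the indices which are drawn many times. Put

$$b=\lfloor e^r\rfloor,\qquad x=\frac r{\log r}\ge3.84,\qquad j=\lfloor x\rfloor .$$

Then $3\le j\le n$ and $j\ge3x/4$. We have

$$\Pr(K_1\ge j)\ge\binom nj N^{-j}\Big(1-\frac1N\Big)^{n-j}\ge\frac1e\Big(\frac fj\Big)^j.$$

Since $f\ge1-e^{-8}$, we have $\log\log r-\log(1/f)\ge0.73$, and so

$$j\log\frac jf\le x\log\frac xf=r-x\Big(\log\log r-\log\frac1f\Big)\le r-2.8 .$$

Let $U$ count the indices $i$ with $K_i\ge j$ in a fixed set of $b$ indices. The last two displays give $\mathbb EU\ge(1-e^{-8})e^{1.8}>6$.

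Given $K_1$, the count $K_2$ is binomial with parameters $n-K_1$ and $1/(N-1)$. Hence the events $\{K_i\ge j\}$ have nonpositive pairwise covariances, and $\operatorname{Var}U\le\mathbb EU$. It follows that

$$\Pr(U\ge1)\ge\frac{(\mathbb EU)^2}{\mathbb EU^2}\ge\frac67 .$$

Fix $M$ disjoint sets of $b$ indices, which is possible because $Mb\le N$. Form $A$ by taking from each set an index with the largest count. Using this $A$ in the definition of $h_M$ gives

$$\mathbb E\,h_M(K-f\mathbf 1)\ge\frac{6j}7-1\ge\frac{11j}{21}\ge\frac x3 .$$

By Lemma 2, $g(M)\le3G(n)/x$. Also $(16b)^{1/q}\le\sqrt2\,e$. Eq. (9) now yields

$$\rho\le9\sqrt2\,e\,\delta^{1/q}\,\frac{\log r}r\le35\,\psi_D(\delta).\qquad\square$$

### 4.3 Extremal Populations

**Lemma 3.** *Let $2\le p<\infty$, and let the population be the standard basis of $\ell_p^N$. Every sample of size $n$ without replacement has*

$$\|S_n\|^p=N\big(f\delta^p+\delta f^p\big).$$

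*Moreover,*

$$G(n)\le(2N)^{1/p}\frac p{\log(1+p)}\qquad\text{and}\qquad\rho\ge\frac f{\sqrt2}\,\delta^{1/p}\,\frac{\log(1+p)}p .$$

*Proof.* The vector $S_n$ has $n$ coordinates equal to $\delta$ and $N-n$ coordinates equal to $-f$. This gives the identity.

Since $p\ge2$, we have $G(n)^p\le N\,\mathbb E|K_1-f|^p$. We bound this moment as in Ahle (2022). With $t=\log(1+p)$,

$$\mathbb EK_1^p\le\Big(\frac p{et}\Big)^p\,\mathbb Ee^{tK_1}=\Big(\frac p{et}\Big)^p\Big(1+\frac pN\Big)^n\le\Big(\frac pt\Big)^p .$$

Finally, $|K_1-f|^p\le K_1^p+1$ and $p/t\ge1$. This proves the bound on $G(n)$. The bound on $\rho$ follows because $g(n)\ge f(N\delta)^{1/p}$. □

*Proof of the lower bound in Theorem 1.* If $f<1/2$, take any real population. By Eq. (2), $\rho\ge\sqrt\delta>(\log 3)/2\ge\psi_D(\delta)$.

If $f\ge1/2$, apply Lemma 3 with $p=r$. The space $\ell_r^N$ is $(2,D)$-smooth because $2\le r\le q$. Either $r=q$ or $r\ge\log(1/\delta)$, and in both cases $\delta^{1/r}\ge\delta^{1/q}/e$. Hence

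$$\rho\ge\frac{\psi_D(\delta)}{2\sqrt2\,e}\ge\frac{\psi_D(\delta)}8.\qquad\square$$

When the norm is unrestricted, the worst case can be found exactly.

**Proposition 1.** *For $1\le n<N$, the maximum of $\rho$ over all Banach spaces and all populations of size $N$ equals*

$$\big\|h_n(K-f\mathbf 1)\big\|_{L^2}^{-1}.$$

*It equals $1$ if and only if $n\le N/2$.*

*Proof.* Lemma 2 with $m=n$ gives the upper bound. For equality, note that $h_n$ is a norm on the hyperplane $\sum_iw_i=0$. Take $z_i=\mathbf e_i-\mathbf 1/N$ in this space, where $\mathbf e_i$ is the standard basis. Then $S_n'=K-f\mathbf 1$ and $S_n=\mathbf 1_A-f\mathbf 1$, with $A$ the sampled set.

For another $n$-set $A'$, the number $|A\cap A'|-n^2/N$ lies between $-\min\{n,N-n\}^2/N$ and $n(N-n)/N$. The upper value is attained at $A'=A$. Thus $h_n(S_n)=1$, and equality holds.

For the last claim, the sum of the $K_i$ over an $n$-set lies in $[0,n]$, and it equals $n$ for some set. So $h_n(K-f\mathbf 1)\ge1$, with equality always when $n\le N/2$. If $n>N/2$, the value is $n/(N-n)>1$ on the event that all draws coincide. □

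### 4.4 A Lower Bound for Every Population

We split the multiplicities $K_i$ into layers, as in the classical multiplier inequalities (Ledoux and Talagrand, 1991).

*Proof of Theorem 2.* Let $m=\min\{n,N-n\}$. Then $g(m)=g(n)$ and $n/m\le1/\delta$. We claim that for all integers $0\le t\le N$,

$$g(t)\le\Big[4D\,(t/m)^{1/2}+24\,(t/m)^{1/q}\Big]\,g(m). \tag{10}$$

This is trivial for $t\in\{0,N\}$. For $1\le t\le m$, put $k=\lfloor m/t\rfloor\ge m/(2t)$. Lemma 1 and Eq. (5) give

$$g(t)\le3\,(16t/m)^{1/q}\,g(kt)\le24\,(t/m)^{1/q}\,g(m).$$

For $m<t<N$, put $k=\lfloor t/m\rfloor$ and consider the martingale $V_j=S_{jm}/(N-jm)$, $0\le j\le k$. Its $j$-th increment is the block sum $S_{jm}-S_{(j-1)m}$, minus its conditional mean, divided by $N-jm$. So each increment has $L^2$ norm at most $2g(m)/(N-km)$. By Eq. (6), $g(km)\le2D\sqrt k\,g(m)$. Hence

$$g(t)\le g(km)+g(t-km)\le(2D\sqrt k+2)\,g(m)\le4D\,(t/m)^{1/2}g(m).$$

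This proves Eq. (10).

Now let $A_j=\{i:K_i\ge j\}$ and $T_j=|A_j|$, so that

$$S_n'=\sum_{j\ge1}\sum_{i\in A_j}(z_i-\bar\mu).$$

Given $T_j$, the set $A_j$ is uniform among sets of that size. Also $\mathbb ET_j\le N\binom njN^{-j}\le n/j!$. The triangle inequality, Eq. (10) and Jensen's inequality give

$$G(n)\le\sum_{j\ge1}\|g(T_j)\|_{L^2}\le g(n)\sum_{j\ge1}\Big[4D\,(\delta\,j!)^{-1/2}+24\,(\delta\,j!)^{-1/q}\Big].$$

For $p\ge2$ we have $\sum_{j\ge1}(j!)^{-1/p}\le(1-2^{-1/p})^{-1}\le2p$. Since $q\le2D^2$,

$$\frac1\rho\le16D\,\delta^{-1/2}+48q\,\delta^{-1/q}\le112\,D^2\delta^{-1/2}.\qquad\square$$

### 4.5 When Serfling's Factor Holds

The failure of the factor $\sqrt\delta$ is not special to $\ell_p$.

**Proposition 2.** *For a Banach space $\mathcal B$, there is a constant $C$ with $\rho\le C\sqrt\delta$ for all populations in $\mathcal B$ and all $1\le n<N$ if and only if $\mathcal B$ has cotype 2. A 2-smooth space has this property if and only if it is isomorphic to a Hilbert space.*

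*Proof.* Suppose $\mathcal B$ has cotype 2 with constant $C_2$. By integration, so does $L^2(\Omega;\mathcal B)$. The proofs of Lemma 1 and Eq. (9), with $b=2$, then give $\rho\le6C_2\sqrt\delta$ for $\delta\le1/2$. For $\delta>1/2$ use $\rho\le1$.

Conversely, let $x_1,\dots,x_k\in\mathcal B$ be nonzero. Take $L$ copies of each $x_i$ and of each $-x_i$, so that $N=2kL$, and let $n=N-1$. The hypothesis gives

$$\frac1k\sum_i\|x_i\|^2=g(1)^2=g(N-1)^2\le\frac{C^2}{N}\,G(N-1)^2 .$$

Let $L\to\infty$ and apply the central limit theorem in the span of the $x_i$. Second moments converge because fourth moments stay bounded. We obtain

$$\sum_i\|x_i\|^2\le C^2\,\mathbb E\Big\|\sum_i\gamma_ix_i\Big\|^2$$

with independent standard Gaussian $\gamma_i$. This property, Gaussian cotype 2, is equivalent to cotype 2 (Maurey and Pisier, 1976).

By Eq. (6), a 2-smooth space has type 2, that is, $\mathbb E\|\sum\varepsilon_ix_i\|^2\le D^2\sum\|x_i\|^2$. A space has both type 2 and cotype 2 exactly when it is isomorphic to a Hilbert space (Kwapień, 1972). □

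## 5 KERNEL MEAN EMBEDDINGS AND TAIL BOUNDS

The population of Lemma 3 occurs as a set of kernel features. Take the positive definite triangular kernel $\kappa(x,y)=\max\{0,1-|x-y|\}$ on $\mathbb R$, the data points $x_i=2i$, and $z_i=\kappa(x_i,\cdot)$. Then $S_n/n$ is the difference between the embedding of the subsample and that of the full dataset.

In the norm of the reproducing kernel Hilbert space, the correction is given by Eq. (2). In $L^p(\mathbb R)$ the functions $z_i$ have equal norms and essentially disjoint supports, so up to scaling they form the standard basis of $\ell_p^N$. For fixed $2\le p<\infty$ and $n\ge N/2$, Lemma 3 and Theorem 1 show that the same embedding has a correction of order exactly $\delta^{1/p}$ in the $L^p$ norm.

Our results also settle which power of $\delta$ can multiply $G(n)$ in a tail bound. Let

$$\sigma^2=\sup_{\|x^*\|\le1}\frac1N\sum_{i=1}^Nx^*(z_i-\bar\mu)^2$$

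be the weak variance, which appears in Talagrand-type inequalities.

**Corollary 1.** *Let $1\le D<\infty$ and $q=1+D^2$.*

*(a) Let $\mathcal B$ be $(2,D)$-smooth, let all $\|z_i\|\le d$, and let $u>0$. With probability at least $1-e^{-u}$,*

$$\|S_n\|\le62\,\psi_D(\delta)\,G(n)+d\sqrt{2un\Big(1-\frac{n-1}N\Big)} .$$

*(b) For every $\alpha>1/q$ and $C>0$, there are a population in the unit ball of $\ell_q$ and a sample size $n$ such that, with probability one,*

$$\|S_n\|>C\big(\delta^\alpha G(n)+\sigma\sqrt n+1\big).$$

*Proof.* (a) Theorem 1 bounds $\mathbb E\|S_n\|$. For the deviation we use the bounded differences argument of El-Yaniv and Pechyony (2009). Reveal the draws in order, and couple two possible values of the $k$-th index by exchanging them in the ordering. The sampled set changes with probability $(N-n)/(N-k)$, and then $\|S_n\|$ changes by at most $2d$. So the $k$-th increment of the Doob martingale has conditional range at most $2d(N-n)/(N-k)$. The Azuma–Hoeffding inequality completes the proof, together with the estimate of Serfling (1974),

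$$\sum_{k=1}^n\frac{(N-n)^2}{(N-k)^2}\le n\Big(1-\frac{n-1}N\Big).$$

(b) Take the population of Lemma 3 with $p=q$. The dual unit ball is contained in the Euclidean unit ball, so $\sigma^2\le1/N$. The right-hand side is therefore at most

$$C\Big(\delta^\alpha(2N)^{1/q}\frac q{\log(1+q)}+2\Big),$$

while $\|S_n\|\ge f(\delta N)^{1/q}$ for every sample. First choose a small rational $\delta$, and then a large $N$ with $\delta N$ an integer. □

**Remark 1.** For $D>1$, part (b) excludes $\alpha=1/2$. A Bernstein–Serfling inequality with leading term $\sqrt\delta\,G(n)$, plus the usual weak variance and range terms, therefore fails at every fixed confidence level. This does not conflict with Eq. (3), whose scale $Dd\sqrt n$ is much larger than $G(n)$ for these populations.

## 6 NUMERICAL ILLUSTRATION

The effect is visible at moderate sizes. Consider the triangular kernel example with $N=1000$ and the $L^4(\mathbb R)$ norm. The binomial fourth central moment satisfies $\mathbb E(K_1-f)^4\le f+3f^2$. As in Lemma 3, it follows that

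$$\rho\ge\left(\frac{\delta(\delta^3+f^3)}{1+3f}\right)^{1/4}.$$

The table evaluates this bound and Eq. (2).

| $n$ | 500 | 900 | 990 | 999 |
|---|---|---|---|---|
| $\rho$ in the Hilbert norm | 0.707 | 0.316 | 0.100 | 0.032 |
| Lower bound on $\rho$ in $L^4$ | 0.472 | 0.374 | 0.222 | 0.125 |

At $n=990$, sampling without replacement reduces the error in the Hilbert norm by a factor of about ten. In $L^4$ it reduces the error by a factor of less than five.

## 7 CONCLUSION

Serfling's factor $\sqrt\delta$ appears in worst-case error bounds in every 2-smooth Banach space. Among these spaces, it describes the actual gain on all populations, up to a constant, only in those isomorphic to a Hilbert space. In a $(2,D)$-smooth space, the ratio of root mean square errors lies between $\delta^{1/2}$ and $\delta^{1/(1+D^2)}$ up to constants depending on $D$. Both exponents are attained by a single kernel mean embedding, measured in two different norms. We have not optimized the numerical constants, or the dependence on $D$ in Theorem 2.
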